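\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\co}{\mathrm{co}}

\numberwithin{equation}{section}

\title{The Bethe Free Energy of a Factor Graph Is That of Its Core Plus a Sum of Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Approximate inference on a factor graph is often carried out by searching for critical points of the Bethe free energy. Sergeant-Perthuis and Boitel proved that these points are in bijection with the critical points of a Bethe free energy on the core of the factor graph, seen as a poset. We give a short proof of their theorem. Once the energy terms have been suitably moved along the edges, the Bethe free energy becomes that of the core plus a sum of Kullback--Leibler divergences. This sum is convex, and it vanishes at exactly one extension of each family of beliefs on the core. The bijections for critical points, local minima and global minima then follow from a single argument, valid for every strong deformation retract of a poset with chains of length at most~1.
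\end{abstract}

\section{Introduction}

A factor graph describes a probability distribution as a product of terms, each involving a few variables \cite{KFL}. The marginals of such a distribution are hard to compute in general. They are commonly approximated by critical points of the Bethe free energy, which correspond to fixed points of the Belief Propagation algorithm \cite{YFW}. A tree has only one critical point, whereas a graph with cycles may have several.

It is therefore natural to ask which parts of a factor graph can be removed without affecting the critical points. Welling \cite{Welling} and Welling, Minka and Teh \cite{WMT} gave reduction rules for region graphs, and Peltre \cite{Peltre} studied retractable hypergraphs. Sergeant-Perthuis and Boitel \cite[Theorem 1]{SPB} proved that a factor graph can always be replaced by its core in the sense of Stong \cite{Stong}, provided that the Hamiltonians are modified. Their theorem has since been used to reduce chemical reaction networks \cite{MSP}.

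The proof in \cite{SPB} deletes one point at a time and builds a new Bethe free energy after each deletion. The coefficients are tracked by means of Galois connections and a theorem on M\"obius functions from \cite{Walker}. Linear and colinear points are treated separately. A colinear point requires a constrained minimization for the minima, a computation of differentials for the critical points, and two further cases according to whether a coefficient vanishes. Another possible route is the familiar observation that leaves send constant messages, which can be absorbed into the factors (see for instance \cite{MLF}). That route needs the correspondence between fixed points and critical points, both on the factor graph and on its core, and does not by itself compare minima.

In this article, we derive the theorem from one identity,
\[
\text{Bethe free energy}\;=\;\text{Bethe free energy of the core}\;+\;\text{a sum of divergences},
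\]
which is obtained by normalizing the Hamiltonians and regrouping terms. The proof uses no Galois connections and no fixed-point equations. It does not distinguish linear from colinear points, and it never computes the derivative of an entropy. Local minima are covered along with critical points and global minima.

The ingredients have earlier sources. The use of Stong's deletions, the Gibbs kernel attached to a deleted point and the accompanying log-partition term are in \cite[Section 4]{SPB}. Moving energy along an edge is the usual reparameterization \cite{WJW}, a form of which is called Factor-Move in \cite{WMT}, and our normalization is the inward pass of the sum-product algorithm \cite{KFL}. Grouping entropies into conditional entropies is a known way to prove convexity of free energies \cite{PA,Heskes}. Our contribution is to combine them into a proof that compares a factor graph directly with its core.

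\section{Factor graphs and their Bethe Free Energy}

\subsection{From factor graphs to posets}

Let $I$ be a finite set and let $(E_i;\, i\in I)$ be nonempty finite sets. A hypergraph $\mathcal{H}=(I,A)$, where $A$ is a set of subsets of $I$, defines a poset $\A(\mathcal{H})=I\sqcup A$ whose strict relations are $i<a$ for $i\in a$. We work in the following class, which is stable under taking subposets.

\begin{defn}[Poset of interactions]
A poset of interactions is a finite poset $\A$ with chains of length at most $1$ (there is no chain $c<b<a$), together with subsets $I_a\subseteq I$, for $a\in\A$, such that $I_b\subseteq I_a$ whenever $b\le a$. We put $E_a=\prod_{i\in I_a}E_i$, and for $b\le a$ we write $x\mapsto x_b$ for the projection $E_a\to E_b$. A family of Hamiltonians is any family of functions $H=(H_a:E_a\to\R)_{a\in\A}$.
\end{defn}

A \emph{factor graph} is the case $\A=\A(\mathcal{H})$, with $I_i=\{i\}$ and $I_a=a$, together with a family of Hamiltonians. The definition also covers the collections of subsets of $I$ considered in \cite[Section 4]{SPB}.

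We regard $\A$ as a graph, with one edge $\{a,b\}$ for each relation $b<a$. Subposets are then induced subgraphs.

\subsection{Bethe Free Energy and divergence}

Let $\PP(E)$ be the set of probability distributions on a finite set $E$. For $p,q\in\PP(E)$, the entropy and the Kullback--Leibler divergence are
\[
S(p)=-\sum_{x}p(x)\ln p(x),\qquad D(p\,\|\,q)=\sum_x p(x)\ln\frac{p(x)}{q(x)},
\]
where the terms with $p(x)=0$ are omitted. We use two standard facts \cite[Theorems 2.6.3 and 2.7.2]{CT}: $D(p\,\|\,q)\ge 0$, with equality if and only if $p=q$; and $D$ is a convex function of the pair $(p,q)$.

Let $\LL(\A)$ be the polytope of families $Q=(Q_a\in\PP(E_a))_{a\in\A}$ such that $Q_b$ is the marginal of $Q_a$ whenever $b<a$. In other words, each edge $\{a,b\}$, with smaller end $s$, imposes that $Q_a$ and $Q_b$ have the same marginal on $E_s$. The strictly positive families form the relative interior $\LL(\A)^\circ$.

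\begin{defn}[Bethe free energy \cite{YFW,SPB}]
The Bethe free energy of $(\A,H)$ is the function on $\LL(\A)$ given by
\[
BT_{\A,H}(Q)=\sum_{a\in\A}c_\A(a)\bigl(\EE_{Q_a}[H_a]-S(Q_a)\bigr),
\qquad c_\A(b)=\sum_{a\ge b}\mu(a,b),
\]
where $\mu$ is the M\"obius function of $\A$. A critical point is a point of $\LL(\A)^\circ$ at which the differential of the smooth function $BT_{\A,H}:\LL(\A)^\circ\to\R$ vanishes. Local and global minima are taken over all of $\LL(\A)$.
\end{defn}

Since chains have length at most $1$, we have $\mu(b,b)=1$ and $\mu(a,b)=-1$ for $b<a$. Hence $c_\A(b)=1-\#\{a: a>b\}$. For any family of Hamiltonians $h$, let
\begin{equation}\label{eq:F}
F_{\A,h}(Q)=\sum_{a\in\A}\bigl(\EE_{Q_a}[h_a]-S(Q_a)\bigr)+\sum_{(a,b):\,b<a}S(Q_b),
\end{equation}
an expression with one term per point and one term per edge. The formula for $c_\A$ gives
\begin{equation}\label{eq:BTF}
BT_{\A,H}=F_{\A,h}\qquad\text{when } h_a=c_\A(a)H_a \text{ for all } a\in\A.
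\end{equation}

\section{Background on deformation retracts of posets}

A finite poset is a topological space whose open sets are the lower sets. A point is \emph{linear} if the points strictly above it have a least element, and \emph{colinear} if the points strictly below it have a greatest element. When chains have length at most $1$, a point is linear or colinear exactly when it is a \emph{leaf}, that is, when it has exactly one neighbor.

\begin{defn}[Strong deformation retract and core \cite{Stong}]\label{def:core}
A subposet $\B\subseteq\A$ is a strong deformation retract if there is a continuous map $\A\times[0,1]\to\A$, $(a,t)\mapsto f_t(a)$, such that $f_0=\id$, $f_1(\A)\subseteq\B$, and every $f_t$ fixes $\B$ pointwise. A core $\co\A$ is a strong deformation retract which has no linear or colinear points of its own.
\end{defn}

The only topological input is the following classical fact. For completeness, its proof is recalled in Appendix~\ref{app:leaves}.

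\begin{prop}[{\cite{Stong}; see also \cite[Section 2.2]{Barmak}}]\label{prop:leaves}
Let $\A$ be a finite poset with chains of length at most $1$, and let $\B$ be a strong deformation retract of $\A$. The points of $\A\setminus\B$ can be listed as $a_1,\dots,a_n$ so that each $a_k$ is a leaf of $\A\setminus\{a_1,\dots,a_{k-1}\}$.
\end{prop}

\section{The Bethe Free Energy under a deformation retraction}\label{sec:identity}

Fix a poset of interactions $\A$, Hamiltonians $H$, a strong deformation retract $\B$, and a list $a_1,\dots,a_n$ as in Proposition~\ref{prop:leaves}. Let $b_k$ be the unique neighbor of $a_k$ in $\B\cup\{a_{k+1},\dots,a_n\}$, and let $s_k$ be the smaller of $a_k$ and $b_k$. Each deletion removes one point and one edge. Therefore the edges of $\A$ that are not edges of $\B$ are exactly the $n$ distinct edges $\{a_k,b_k\}$.

\subsection{Normalizing the Hamiltonians}

\begin{lem}\label{lem:normal}
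There is a family of Hamiltonians $h$ such that $BT_{\A,H}=F_{\A,h}$ on $\LL(\A)$ and
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{x\in E_{a_k}:\,x_{s_k}=y}e^{-h_{a_k}(x)}=1$ for every $k$ and every $y\in E_{s_k}$;
\item[(b)] $h_b=0$ for every $b\in\B$ that is not maximal in $\B$.
\end{enumerate}
\end{lem}

\begin{proof}
Start from $h_a=c_\A(a)H_a$, as in \eqref{eq:BTF}. If an edge $\{a,b\}$ has smaller end $s$, then a function of $x_s$ has the same expectation under $Q_a$ and $Q_b$, for every $Q\in\LL(\A)$. We may thus add it to $h_a$ and subtract it from $h_b$ without changing $F_{\A,h}$.

For $k=1,\dots,n$ in this order, let $Z_k(y)>0$ be the current value of the sum in (a). Add $\ln Z_k(x_{s_k})$ to $h_{a_k}$ and subtract it from $h_{b_k}$. This achieves (a) for $k$ and leaves $h_{a_1},\dots,h_{a_{k-1}}$ untouched.

Finally, for each $b\in\B$ that is not maximal in $\B$, choose $a\in\B$ with $a>b$ and move the whole of $h_b$ into $h_a$. Since every such $a$ is maximal, this achieves (b).
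\end{proof}

\subsection{Splitting off the free energy of the retract}

Fix $h$ as in Lemma~\ref{lem:normal}. For $q\in\PP(E_{b_k})$, with marginal $\bar q$ on $E_{s_k}$, put
\[
(T_kq)(x)=e^{-h_{a_k}(x)}\,\bar q(x_{s_k}),\qquad x\in E_{a_k}.
\]
The map $T_k$ is linear and preserves strict positivity. By (a), $T_kq$ is a probability distribution with marginal $\bar q$ on $E_{s_k}$. The pair $(T_kq,q)$ therefore satisfies the constraint imposed by the edge $\{a_k,b_k\}$, so the map $\psi$ below takes its values in $\LL(\A)$.

\begin{defn}[Restriction and extension]\label{def:maps}
Let $\phi:\LL(\A)\to\LL(\B)$ be the restriction $Q\mapsto(Q_b)_{b\in\B}$. Let $\psi:\LL(\B)\to\LL(\A)$ send $P$ to the family $Q$ defined by
\[
Q_b=P_b\quad\text{for } b\in\B,\qquad\text{and then}\qquad Q_{a_k}=T_kQ_{b_k}\quad\text{for } k=n,\dots,1.
\]
\end{defn}

Both maps are affine and preserve strict positivity, and $\phi\circ\psi=\id$.

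\begin{prop}\label{prop:identity}
Let $\widetilde H=(h_b)_{b\in\B}$. For every $Q\in\LL(\A)$,
\begin{equation}\label{eq:identity}
BT_{\A,H}(Q)=BT_{\B,\widetilde H}(\phi(Q))+R(Q),
\qquad R(Q)=\sum_{k=1}^n D\bigl(Q_{a_k}\,\|\,T_kQ_{b_k}\bigr).
\end{equation}
The function $R$ is convex and nonnegative, and $R(Q)=0$ if and only if $Q=\psi(\phi(Q))$.
\end{prop}

\begin{proof}
We sort the terms of $BT_{\A,H}=F_{\A,h}$ in \eqref{eq:F}. The points and edges of $\B$ contribute $F_{\B,\widetilde H}(\phi(Q))$. We have $c_\B(b)\widetilde H_b=\widetilde H_b$ for all $b\in\B$, because $c_\B(b)=1$ at maximal points of $\B$ and $\widetilde H_b=0$ at the others. So $F_{\B,\widetilde H}=BT_{\B,\widetilde H}$ by \eqref{eq:BTF}.

The point $a_k$ and the edge $\{a_k,b_k\}$ together contribute
\[
\EE_{Q_{a_k}}[h_{a_k}]-S(Q_{a_k})+S(Q_{s_k})
=\sum_{x\in E_{a_k}}Q_{a_k}(x)\ln\frac{Q_{a_k}(x)}{e^{-h_{a_k}(x)}\,Q_{s_k}(x_{s_k})}
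=D\bigl(Q_{a_k}\,\|\,T_kQ_{b_k}\bigr),
\]
since $Q_{s_k}$ is the marginal of both $Q_{a_k}$ and $Q_{b_k}$. This is valid on the boundary of $\LL(\A)$ as well, because $Q_{a_k}(x)>0$ implies $Q_{s_k}(x_{s_k})>0$. There are no other terms, which proves \eqref{eq:identity}.

The function $R$ is convex and nonnegative because $D$ is and the $T_k$ are linear. It vanishes exactly when $Q_{a_k}=T_kQ_{b_k}$ for all $k$, that is, when $Q=\psi(\phi(Q))$.
\end{proof}

\begin{rem}
Linear points are included in the above. For them $s_k=a_k$, condition (a) reads $h_{a_k}=0$, the map $T_k$ is marginalization, and the $k$-th divergence is identically zero.
\end{rem}

\section{The main result: minima and critical points are those of the core}

Theorem 1 of \cite{SPB} is the assertion on critical points below, for $\A=\A(\mathcal{H})$ and $\B=\co\A$.

\begin{thm}\label{thm:main}
Let $\A$ be a poset of interactions with Hamiltonians $H$, for instance a factor graph. Let $\B$ be a strong deformation retract of $\A$, for instance its core. Then there are Hamiltonians $(\widetilde H_b:E_b\to\R)_{b\in\B}$ such that the restriction $\phi$ is a bijection from the critical points of $BT_{\A,H}$ onto those of $BT_{\B,\widetilde H}$. The same holds for local minima and for global minima. These bijections preserve the value of the free energy, and their inverse is the affine map $\psi$.
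\end{thm}

\begin{proof}
Take $\widetilde H$ and $R$ from Proposition~\ref{prop:identity}, and write $F=BT_{\A,H}$ and $G=BT_{\B,\widetilde H}$. Since $\phi\circ\psi=\id$ and $R\circ\psi=0$, we have
\begin{equation}\label{eq:two}
F=G\circ\phi+R\qquad\text{and}\qquad G=F\circ\psi .
\end{equation}
Fix one of the three properties: being a critical point, a local minimum, or a global minimum.

Suppose that $P$ has the property for $G$. Then $\psi(P)$ has it for $G\circ\phi$, because $\phi$ is affine and $\phi(\psi(P))=P$. It also has it for $R$, because $R\ge0$ and $R(\psi(P))=0$. (For critical points, note that $\psi(P)$ lies in $\LL(\A)^\circ$, where $R$ is smooth.) Hence $\psi(P)$ has the property for the sum $F$.

Conversely, suppose that $Q$ has the property for $F$, and let $P=\phi(Q)$. The map $\phi$ is constant on the segment from $Q$ to $\psi(P)$, and the convex function $R$ vanishes at $\psi(P)$. Therefore
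\[
F\bigl((1-t)Q+t\,\psi(P)\bigr)\le F(Q)-t\,R(Q)\qquad\text{for } 0\le t\le 1 .
\]
A function cannot decrease at a linear rate from a critical point or from a local minimum. So $R(Q)=0$, which means that $Q=\psi(P)$. Since $\psi$ is affine, $P$ then has the property for $F\circ\psi=G$.

Thus $\phi$ and $\psi$ are mutually inverse bijections between the points that have the property for $F$ and those that have it for $G$. They preserve values by \eqref{eq:two}.
\end{proof}

\appendix

\section{Strong deformation retracts and deletion of leaves}\label{app:leaves}

The argument is that of Stong \cite{Stong}, specialized to chains of length at most $1$. Recall that a map between finite posets is continuous exactly when it is order preserving.

\begin{proof}[Proof of Proposition~\ref{prop:leaves}]
Let $(f_t)$ be as in Definition~\ref{def:core}, and assume that $\B\neq\A$. Suppose for a contradiction that no leaf of $\A$ lies outside $\B$.

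We claim that an order preserving map $g:\A\to\A$ which fixes $\B$ pointwise, and satisfies $g\le\id$ or $g\ge\id$, is the identity. By symmetry, assume that $g\le\id$ and $g(a)<a$ for some $a$. Then $a$ is maximal and $a\notin\B$. Any $b<a$ is minimal, so $b=g(b)\le g(a)$. As $g(a)$ is minimal too, $b=g(a)$. Thus $a$ is a leaf outside $\B$, which was excluded. This proves the claim.

By continuity and finiteness of $\A$, each $t\in[0,1]$ has a neighborhood in which every $u$ satisfies $f_u\le f_t$. For such $u$, the claim shows that $f_u=\id$ if and only if $f_t=\id$. The set $\{t: f_t=\id\}$ is therefore open and closed, and it contains $0$. So $f_1=\id$, contradicting $\B\ne\A$.

Hence $\A$ has a leaf $a_1\notin\B$. The map $r:\A\to\A\setminus\{a_1\}$ that sends $a_1$ to its neighbor and fixes all other points is order preserving. The maps $r\circ f_t$, restricted to $\A\setminus\{a_1\}$, show that $\B$ is a strong deformation retract of $\A\setminus\{a_1\}$. We conclude by induction on the size of $\A\setminus\B$.
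\end{proof}

\end{document}
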